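# Separation Functions and the Complexity of Penalty and Barrier Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Giannessi's image space, exterior penalties are weak separation functions and interior penalties are strong ones. We ask whether some choice of these functions, made independently of the data, gives simple trajectories for all linear programs. Consider any nontrivial continuous family of convex penalty functions, or of convex nonincreasing barrier functions, which approximates the nonnegative orthant of $\mathbb R^m$, $m\ge 9$. It is shown that, for some linear program with $m$ constraints, the trajectory crosses a hyperplane at least $2^{m/2-4}-1$ times. Smoothness, separability, and self-concordance are not assumed. For a single decreasing barrier function, convex or not, a comparison is proved on every bounded, strictly feasible program. The number of segments needed to follow the trajectory in a wide neighborhood, averaged over orderings and scalings of the constraints, is that of the logarithmic barrier up to a polynomial factor.

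**Key Words.** Separation functions, image space, penalty functions, barrier functions, linear programming, path following, total curvature.

## 1. General Setting for Trajectories

Consider the linear program
$$\min \varphi(x)\triangleq\langle c,x\rangle,\qquad \text{s.t. } x\in R\triangleq\{x\in\mathbb R^n: g(x)\triangleq Ax-b\ge0\},\tag{1}$$
with $m$ constraints. Throughout, $R$ is bounded, $R^\circ\triangleq\{x:g(x)>0\}$ is nonempty, and $c\neq0$. The *gap* of $x$ is $\Delta(x)\triangleq\varphi(x)-\min_R\varphi$, and $\Delta_{\max}$ is its maximum on $R$. Inequalities, products, and powers of vectors are taken by coordinates, and $\mathbf 1=(1,\dots,1)$.

In Ref. 1, the optimality of $\bar x$ is studied by separating the image of the map $x\mapsto(u,v)=(\varphi(\bar x)-\varphi(x),g(x))$ from the set $\mathcal H=\{u>0,\ v\ge0\}$. Exterior and interior penalties appear there as weak and strong separation functions of the form $u-p_t(v)$. Maximizing such a function over the image amounts to minimizing
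$$\mathcal L_t(x)\triangleq\varphi(x)+p_t(g(x)),\qquad 0<t\le1 .$$
The minimum points form the *trajectory*.

A separation function is attached to $\mathcal H$ and not to the data of (1). Apart from this, the scheme leaves it free. Our question is whether this freedom can be used to make every trajectory easy to follow.

**Definition 1.1.** Let $p_t:\mathbb R^m\to\,]-\infty,+\infty]$, $0<t\le1$, be closed convex functions. They form a *weak family* iff:

- (W1) $p_t\le0$ on $\mathbb R^m_+$, and $p_t(v)$ is continuous in $(t,v)$ as a map into $]-\infty,+\infty]$;
- (W2) as $t\to0$, $p_t(v)\to+\infty$ for $v\notin\mathbb R^m_+$, and $\liminf p_t(v)\ge-\beta$ for all $v$, where $\beta$ is a constant.

They form a *strong family* iff:

- (S1) $p_t$ is nonincreasing, equals $+\infty$ outside $\mathbb R^m_+$, and is finite and continuous in $t$ at each $v>0$;
- (S2) $p_t(v)\to0$ as $t\to0$ for each $v>0$, and $p_1$ is not constant on $\{v>0\}$.

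The inequality in (W1) says precisely that $u-p_t(v)$ is a weak separation function. It forces $p_t$ to be nonincreasing, since a closed convex function which is bounded above on a ray is nonincreasing in that direction.

Weak families include the power penalties $t^{-1}\sum_i\max\{0,-v_i\}^\alpha$, $\alpha\ge1$, and the exponential functions $t\sum_i(e^{-v_i/t}-1)$. They also include the modified barrier $-t\sum_i\log(1+v_i/t)$ (Ref. 2) and the augmented Lagrangian with fixed nonnegative multipliers. Strong families include the inverse and logarithmic barriers (Ref. 3), with arbitrary continuous positive weights tending to zero. The dependence on $t$ need not be monotone.

**Definition 1.2.** Let $\Lambda>1$. The trajectory has *$L$ alternations of ratio $\Lambda$* iff there are two constraints $g_i,g_j$, a number $\kappa>0$, and $t_1<\dots<t_L$, such that each $\mathcal L_{t_l}$ attains its minimum and all its minimum points satisfy
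$$g_i>\Lambda\kappa|g_j|\quad(l\text{ odd}),\qquad \kappa g_j>\Lambda|g_i|\quad(l\text{ even}).$$

**Lemma 1.1.** Let the trajectory have $L\ge 2$ alternations of ratio $\Lambda$.

(i) Suppose that a polygonal line passes, in order, through $L$ points which reproduce these values of $g_i,g_j$ up to factors in $[\Lambda^{-1/2},\Lambda^{1/2}]$. Then it has at least $L-1$ segments.

(ii) If the trajectory is a curve, then after a linear change of variables its total curvature is at least $3(L-2)$.

*Proof.* (i) The affine function $g_i-\kappa g_j$ changes sign $L-1$ times along the line.

(ii) A linear change of variables preserves the image, and so maps trajectory to trajectory. Stretch the space along the gradient of $g_i-\kappa g_j$. The $L-2$ turning angles of the polygon through the $L$ minimum points tend to $\pi$. Total curvature is the supremum of the total turning of inscribed polygons. □

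In Sections 5 and 6 it is proved that, for $m\ge9$, every strong family and every weak family has at least $2^{m/2-4}$ alternations, of any prescribed ratio, on some program (1). In Section 3, a single barrier function is compared with the logarithm program by program, with monotonicity as the only assumption.

For the logarithmic barrier, exponential lower bounds are due to Allamigeon, Benchimol, Gaubert, and Joswig (Ref. 4), who thereby refuted the conjecture of Ref. 5 on total curvature. The bounds on path following were extended to self-concordant barriers in Refs. 6 and 7; see also Ref. 8. These extensions rest on the fact that all self-concordant barriers have nearly the same trajectory, which fails for the functions considered here. Exponential examples are also known for particular parametric problems (Refs. 9 and 10). The idea of bending a trajectory by changing the representation of the constraints is found in Ref. 11.

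## 2. Shadows

For $\delta>0$, the *shadows* of (1) are the functions
$$\sigma_i(\delta)\triangleq\max\{g_i(x):x\in R,\ \Delta(x)\le\delta\},\qquad i=1,\dots,m.$$
They are positive, concave, and nondecreasing, and $\sigma_i(\delta)/\delta$ is nonincreasing. The vector $\sigma$ is the max central path of Ref. 8, and this section recasts ideas of that paper in the form needed here.

**Definition 2.1.** The numbers $\delta<\delta'$ are *$\Gamma$-separated* for $\sigma_j$ iff
$$\sigma_j(\delta')\ge\Gamma\sigma_j(\delta),\qquad \sigma_j(\delta)/\delta\ge\Gamma\sigma_j(\delta')/\delta'.$$
Fix $0<\delta_-<\delta_+\le\Delta_{\max}/2$. The *shadow number* $\nu$ is the greatest length of an increasing sequence in $[\delta_-,\delta_+]$ whose consecutive terms are 2-separated for one and the same shadow.

The factors of separation multiply along a sequence. The number $\nu$ does not change when the constraints are reordered or rescaled.

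**Lemma 2.1.** (i) For $0<\delta\le\Delta_{\max}/2$, there is a point $x^\delta$ with gap $\delta$ and $g(x^\delta)\ge\sigma(\delta)/(2m)$.

(ii) There is a polygonal line with at most $m\nu$ segments, leading from gap $\delta_-$ to gap $\delta_+$, on which $g(x)\ge\sigma(\Delta(x))/(4m)$.

(iii) Let a segment in $R$ contain points with gaps $\delta<\delta'<\delta''$, where consecutive gaps are $\Gamma$-separated for $\sigma_j$. Then $g_j\le2\sigma_j(\delta')/\Gamma$ at the middle point.

*Proof.* (i) Take the average of $m$ points which attain the $\sigma_i(\delta)$. Move it toward a point of maximal gap until its gap is $\delta$. This takes at most half of the way.

(ii) For each $i$, start at $\delta_-$ and repeatedly pass to the least number in $[\delta_-,\delta_+]$ which is 2-separated from the current one for $\sigma_i$. All these numbers together cut $[\delta_-,\delta_+]$ into at most $m\nu$ intervals. On each interval and for each $i$, either $\sigma_i(\delta)$ or $\sigma_i(\delta)/\delta$ varies by a factor of at most 2. In both cases, the chord of $\sigma_i$ is at least $\sigma_i/2$. It remains to join the points $x^\delta$ belonging to the ends of the intervals.

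(iii) The middle point is a convex combination of the other two, with weight at most $\delta'/\delta''$ on the last one. Hence, at this point, $g_j\le\sigma_j(\delta)+(\delta'/\delta'')\sigma_j(\delta'')\le 2\sigma_j(\delta')/\Gamma$. □

## 3. Comparison with the Logarithm

In this section, a *barrier* is any nonincreasing function $p:\{v>0\}\to\mathbb R$ such that $p(v/2)>p(v)$ for all $v>0$. It need not be convex or continuous. For $\Lambda\ge1$, set
$$\mathcal N(\Lambda)\triangleq\{x\in R^\circ:\ p(\Lambda g(x))\le p(g(x'))\ \text{ for all }x'\in R^\circ\text{ with }\Delta(x')\le\Delta(x)/\Lambda\}.$$
Every minimum point $x(t)$ of $\varphi+tp(g)$ on $R^\circ$ lies in $\mathcal N(1)$. Every $x$ with $g(x)\ge g(x(t))/\Lambda$ and $\Delta(x)\le\Lambda\Delta(x(t))$ lies in $\mathcal N(\Lambda)$. Thus, $\mathcal N(\Lambda)$ is a wide neighborhood of the trajectory.

Let $S_p$ be the least number of segments of a polygonal line in $\mathcal N(\Lambda)$ leading from gap $\delta_-$ to gap $\delta_+$, with $S_p=+\infty$ if there is no such line. A *representation* of (1) replaces $g$ by $(2^{s_i}g_{\pi(i)})_{i=1}^m$, where $\pi$ is a permutation and $s\in\mathbb Z^m$.

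**Theorem 3.1.** Let (1), $\delta_\pm$, and $\Lambda\ge1$ be given, and set $C=6m^2\log_2(8m\Lambda^2)$. There is an integer $W$ such that, for every barrier $p$:

(i) if $\Lambda\ge4m$, then $S_p\le m\nu$ in every representation;

(ii) the average of $S_p$ over all $\pi$ and all $s\in\{-W,\dots,W\}^m$ is at least $\nu/C$.

*Proof.* (i) By monotonicity, the line of Lemma 2.1(ii) lies in $\mathcal N(\Lambda)$.

(ii) Let $M$ be the least power of 2 with $M\ge4m\Lambda^2$, and let $K=2M^m$. Let $\Theta_i$ be the map which multiplies all coordinates by $M$ and then divides the $i$th by $K$. Set
$$E_i=\{s\in\mathbb Z^m:\ p(\Theta_i2^s)>p(2^s)\}.$$
Since $\Theta_m\cdots\Theta_1v=v/2$, at least one of these $m$ steps increases $p$. Define $\tau^i\in\mathbb Z^m$ by $2^{\tau^i}=\Theta_{i-1}\cdots\Theta_1\mathbf 1$. Then $\|\tau^i\|_\infty\le\log_2K$, and
$$\text{for every } s\in\mathbb Z^m \text{ there is an } i \text{ with } s+\tau^i\in E_i.\tag{2}$$

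Take a sequence which attains $\nu$, say for $\sigma_j$. By keeping one term out of every $k_0=\log_2(4K)$, we obtain at least $\nu/k_0$ numbers, any two of which are $4K$-separated. Call such a number $\delta$ *good* for a representation iff every point of $\mathcal N(\Lambda)$ with gap $\delta$ satisfies $g_j>\sigma_j(\delta)/K$. By Lemma 2.1(iii), the gap takes at most two good values on any segment in $\mathcal N(\Lambda)$. Hence, $S_p$ is at least half the number of good values.

Fix one of these numbers $\delta$. Choose $a\in\mathbb Z^m$ with
$$\sigma(\delta)/(4m\Lambda)\le2^a\le\sigma(\delta)/(2m\Lambda).$$
Write $a^\pi$ for the reordered vector, and let $i=\pi^{-1}(j)$. Suppose that $\delta$ is not good, and let $x$ be a point which shows this. In the given representation, $\Lambda$ times the constraint vector of $x$ is at most $\Theta_i2^{s+a^\pi}$. The constraint vector of $x^{\delta/\Lambda}$ is at least $2^{s+a^\pi}$. Since $x\in\mathcal N(\Lambda)$, it follows that $s+a^\pi\notin E_i$.

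Let $B$ bound $\|a\|_\infty$ for all our numbers $\delta$, and take $W\ge m^2(B+\log_2K)$. For uniformly distributed $s$, the probabilities of $s+a^\pi\in E_i$ and of $s+\tau^i\in E_i$ differ by at most
$$m(B+\log_2K)/(2W+1)\le1/(2m).$$
The index $i$ is uniformly distributed and independent of $s$. By (2), $\delta$ is therefore good with probability at least $1/m-1/(2m)$. So the average of $S_p$ is at least $\nu/(4mk_0)$. Finally, $k_0=m\log_2M+3\le\frac32m\log_2M$ and $M<8m\Lambda^2$. □

For the logarithmic barrier, $\mathcal N(\Lambda)$ does not depend on the representation. Hence, $\nu/C\le S_{\log}\le m\nu$ when $\Lambda\ge4m$, which is a form of a result of Ref. 8. Combining the two statements gives the following.

**Corollary 3.1.** Let $\Lambda\ge4m$. For every barrier $p$, the average of $S_p$ in Theorem 3.1 lies between $S_{\log}/(mC)$ and $mC\,S_{\log}$.

Thus, every lower bound for $S_{\log}$ passes to all barriers, on the same polytope and with the same objective.

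The average cannot be dropped. Given $x^0\in R^\circ$, let $p(v)=-\min_iv_i/g_i(x^0)$. The sublevel sets of $p(g)$ are homothetic copies of $R$ with center $x^0$. The open segment from $x^0$ to an optimal point then lies in $\mathcal N(1)$. So a convex function fitted to the data can have a straight trajectory.

## 4. A Program with Many Corners

The following program is a variant of those in Refs. 4 and 6. From now on, let
$$m\ge9,\qquad N=\lfloor(m-3)/2\rfloor,\qquad L=2^{N-2}\ge2^{m/2-4}.$$
Let $T>1$ and $T_k=T^{2^{N-1-k}}$. The variables are $\xi,y_1,\dots,y_N$. Set $y_0=1$, $h_0=\xi$, and $h_{k+1}=h_k+y_k$. The program is
$$\begin{aligned}\min\xi,\quad\text{s.t. }\ &T_kh_k-y_{k+1}\ge0,\quad T_ky_k-y_{k+1}\ge0,\quad k=0,\dots,N-1,\\ &y_N\ge0,\quad 2T^{2^N}-\xi\ge0.\end{aligned}\tag{3}$$
The last constraint will be called the *bound*. It is repeated so that there are $m$ constraints, or $m-1$ in Section 6. All variables are nonnegative on $R$, and the gap is $\xi$.

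Over the feasible points with $\xi\le T^r$, where $|r|\le2^N$, all $y_k$ and $h_k$ attain their maxima $Y_k$ and $H_k$ simultaneously:
$$Y_0=1,\quad H_0=T^r,\quad Y_{k+1}=T_k\min\{Y_k,H_k\},\quad H_{k+1}=Y_k+H_k .$$
Define functions of $r$ by
$$\eta_0=0,\quad\zeta_0=r,\quad\eta_{k+1}=2^{N-1-k}+\min\{\eta_k,\zeta_k\},\quad\zeta_{k+1}=\max\{\eta_k,\zeta_k\}.$$
By induction, $Y_k/T^{\eta_k}$ and $H_k/T^{\zeta_k}$ lie in $[1,2^k]$. Since a final block of the $y_k$ can be set to zero, the shadows are $T_kH_k$, $T_kY_k$, $Y_N$, and $2T^{2^N}$. Therefore,
$$T^{e(r)}\le\sigma(T^r)\le2^NT^{e(r)}.\tag{4}$$
Here, each coordinate of $e(r)$ is independent of $T$, is an integer at integers $r$, and has slopes in $[0,1]$.

The differences $d_k=\zeta_k-\eta_k$ satisfy $d_{k+1}=|d_k|-2^{N-1-k}$. So, for $k\ge1$, $d_k$ starts from $2^{N-k}$ at $r=-2^N$ and oscillates between $\pm2^{N-k}$ with slopes $\pm1$. Moreover, $\eta_k+\zeta_k-r$ is constant in $r$. Set
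$$r_l=8l-6-2^N,\qquad\delta_l=T^{r_l},\qquad e^l=e(r_l),\qquad l=1,\dots,L.$$
It follows that
$$d_{N-2}(r_l)=2(-1)^{l+1},\qquad \eta_N(r_l+2)=\eta_N(r_l),\qquad\eta_N(r_{l+1})=\eta_N(r_l)+4.\tag{5}$$
Denote the two constraints of (3) with $k=N-2$ by
$$g^+=T^2h_{N-2}-y_{N-1},\qquad g^-=T^2y_{N-2}-y_{N-1}.$$

**Lemma 4.1.** Let $K\ge1$ and $T^2>2^NK^2(\Lambda+2)$. For each $l$:

(i) there is a point $x^l\in R$ with $\xi=\delta_l$ and $g(x^l)\ge T^{e^l}/(2m)$;

(ii) if $x\in R$ and $\xi\le K\delta_l$, then $g(x)\le2^NKT^{e^l}$, and the factor $K$ can be omitted for $y_N$ and for the bound;

(iii) if, in addition, $y_N\ge T^{\eta_N(r_l)}/K$, then $g^+>\Lambda g^-$ for odd $l$, and $g^->\Lambda g^+$ for even $l$.

*Proof.* Part (i) follows from Lemma 2.1(i) and (4). Part (ii) follows from (4), (5), and $K\le T^2$.

For (iii), let $l$ be odd, and write $\eta=\eta_{N-2}(r_l)$. At $r_l$, we have $\zeta_{N-2}=\eta_{N-1}=\eta+2$ and $\eta_N=\eta+3$. Hence,
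$$y_{N-2}\le2^NKT^\eta,\qquad y_{N-1}\le2^NKT^{\eta+2},\qquad h_{N-2}+y_{N-2}\ge y_N/T\ge T^{\eta+2}/K.$$
These inequalities give
$$g^+\ge T^{\eta+4}/K-2^{N+1}KT^{\eta+2},\qquad g^-\le2^NKT^{\eta+2},$$
and the claim follows. For even $l$, exchange the roles of $h_{N-2}$ and $y_{N-2}$. □

The next corollary also shows that normalizing the rows does not remove the difficulty.

**Corollary 4.1.** Let $\Lambda\ge1$.

(i) For every barrier $p$ of $m$ variables, there are a program (1) and gaps $\delta_\pm$ with $S_p\ge L/(6m^2\log_2(8m\Lambda^2))$.

(ii) For every barrier of $2m$ variables, the same holds with $32$ in place of $8$, on a program whose $2m$ rows have unit length.

*Proof.* (i) If $T^4\ge2^{N+1}$, then (4) and (5) show that $\delta_1,\dots,\delta_L$ are 2-separated for the shadow $Y_N$. Apply Theorem 3.1(ii) with $\delta_-=\delta_1$ and $\delta_+=\delta_L$.

(ii) Apply (i) to $\tilde p(v)=p(v/2,v/2)$ and $2\Lambda$. After a dilation of the variables, the rows $A_i$ of the resulting program have length less than 2. Introduce new variables $w_i$, and replace $g_i\ge0$ by the pair of constraints
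$$g_i(x)/2\pm(1-\|A_i\|^2/4)^{1/2}w_i\ge0 .$$
The new rows have unit length. At feasible points, the new constraint vector is at most $(g(x),g(x))$, and it equals half of this vector when $w=0$. Hence, the projection $(x,w)\mapsto x$ maps $\mathcal N(\Lambda)$ for $p$ into $\mathcal N(2\Lambda)$ for $\tilde p$. It preserves gaps and maps segments to segments. □

## 5. Strong Separation

When the shape of $p_t$ changes with $t$, the averaging argument is no longer available. It will be replaced by a property of single functions, a compactness argument, and the following theorem of Gallai (Ref. 12, Section 2.3).

*Given a finite set $P\subset\mathbb Z^d$ and a number of colors, every coloring of a sufficiently large cube of $\mathbb Z^d$ contains a set $a+\lambda P$ of one color, with $a\in\mathbb Z^d$ and an integer $\lambda\ge1$.*

By applying it to a multiple of $P$, one can require $\lambda$ to exceed any given number.

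Fix $D=2^{N+3}m$. When an index $j$ is given, $z[\alpha,\alpha']$ denotes the vector $z$ with its $j$th coordinate multiplied by $\alpha'$ and all the others multiplied by $\alpha$.

**Lemma 5.1.** Let $q:\{v>0\}\to\,]-\infty,+\infty]$ be convex, nonincreasing, and not constant. There are an index $j$, a point $z>0$ with $q(z)$ finite, and numbers $\rho>0$, $K\ge8$, $K'\ge1$, such that
$$q(z[KD,1/K'])>q(z)+\rho,\tag{6a}$$
$$q(z[KD,D])+K\rho>q(z)+\rho.\tag{6b}$$
If $\bar q\triangleq\sup q$ is finite, one can also have $8\rho\le\bar q-q(z)$.

*Proof.* For a set $I$ of indices, let $q_I$ be the limit of $q$ as the coordinates outside $I$ tend to zero. By monotonicity, this limit is the supremum over those coordinates. So $q_I$ is convex and $q_\varnothing=\bar q$.

Choose a minimal $I$ such that $Q\triangleq q_I(z_I)<\bar q$ for some $z_I>0$. Then $I\ne\varnothing$. Take any $j\in I$. By minimality, $q_{I\setminus\{j\}}\equiv\bar q$. Complete $z_I$ to a vector $z$ by giving the other coordinates the value $\varepsilon$, and set $K'=1/\varepsilon$. For fixed $K$, as $\varepsilon\to0$,
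$$q(z)\uparrow Q,\qquad q(z[KD,1/K'])\to\bar q,\qquad q(z[KD,D])\to Q_K\triangleq q_I(z_I[KD,D]),$$
and $Q_K$ is finite. It is thus enough to find $\rho$ and $K$ with
$$\bar q>Q+\rho,\qquad Q_K+K\rho>Q+\rho .$$

If $\bar q=+\infty$, take $K=8$ and $\rho$ large. Otherwise, take $\rho=(\bar q-Q)/8$. The function $\bar q-q_I$ is concave and nonnegative, so that
$$(\bar q-Q_K)/K\le\bar q-q_I(z_I[D,D/K]).$$
The right-hand side tends to zero as $K\to\infty$, because $q_{I\setminus\{j\}}\equiv\bar q$. Hence, every large $K$ is suitable. □

**Theorem 5.1.** Let $m\ge9$ and $\Lambda>1$. For every strong family on $\mathbb R^m$, there is a program (1) whose trajectory has $L\ge2^{m/2-4}$ alternations of ratio $\Lambda$.

*Proof. Step 1: normalization.* For $(s,\omega)\in\mathbb Z^m\times\mathbb Z$, set
$$q_t(v)=2^{-\omega}[p_t(2^sv)-p_t(2^s)].$$
Say that $p_t$ is *flat* at $(s,\omega)$ iff $q_t(v)\ge-\sum_iv_i$ for all $v>0$. Equivalently,
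$$p_t(v)\ge p_t(2^s)-\sum_i2^{\omega-s_i}v_i,\qquad\forall v>0.\tag{7}$$
Flatness persists when all the $s_i$ and all the $\omega-s_i$ increase.

Let $-y$ be a subgradient of $q_t$ at $\mathbf 1$, so that $y\ge0$. If $y\le\mathbf 1$, then $p_t$ is flat. Hence, when $p_t$ is not flat, we have $q_t(\mathbf 1/2)\ge\sum_iy_i/2>1/2$. By (S2), $p_t$ is therefore flat for all small $t$.

On the other hand, $p_1$ is not constant. So (7) fails at $t=1$ whenever all the $s_i$ and $\omega-s_i$ are sufficiently negative. The region $Z$ of such pairs $(s,\omega)$ contains arbitrarily large cubes. On $Z$, let $t(s,\omega)>0$ be the infimum of the $t$ at which $p_t$ is not flat. By continuity in $t$, the corresponding function $q=q^{s,\omega}$ satisfies
$$q(\mathbf 1)=0,\qquad q(\mathbf 1/2)\ge1/2,\qquad q(v)\ge-\sum_iv_i\quad\forall v>0.\tag{8}$$

*Step 2: coloring.* The convex nonincreasing functions from $\{v>0\}$ to $]-\infty,+\infty]$ which satisfy (8) form a compact set for pointwise convergence, by Tychonoff's theorem. None of them is constant. For a fixed tuple $(j,z,\rho,K,K')$, conditions (6) define an open set of functions. By Lemma 5.1, finitely many tuples serve all functions of the set. Color each point of $Z$ by a tuple which serves $q^{s,\omega}$.

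Let $P$ consist of the points $((e^l)^\pi,r_l)$, for all $l$ and all permutations $\pi$. Gallai's theorem gives a set $(a,a_0)+\lambda P\subset Z$ of one color $(j,z,\rho,K,K')$. Here, $T=2^\lambda$ can be taken so large that Lemma 4.1 applies with the constant $\max\{K,2mK'\}$ of every color. Choose $\pi$ so that the constraint $y_N\ge0$ comes in position $j$. Our program is (3), with objective $2^{a_0}\rho\,\xi$ and with constraints
$$2m\,2^{a_i}z_i\,g_{\pi(i)}(x)\ge0,\qquad i=1,\dots,m.$$

*Step 3: location of the minimum points.* Let $t_l$ and $q^l$ be the time and the function which belong to the point $(a+\lambda(e^l)^\pi,\ a_0+\lambda r_l)$. Up to a positive factor and an additive constant, $\mathcal L_{t_l}$ equals
$$\rho\,\xi/\delta_l+q^l(V(x)),\qquad V_i(x)=2m\,z_i\,g_{\pi(i)}(x)\,T^{-e^l_{\pi(i)}}.\tag{9}$$
At $x^l$, we have $V\ge z$, so that (9) is at most $\rho+q^l(z)$.

Let $x$ be a minimum point; one exists, and it lies in $R$. Suppose that $\xi\ge K\delta_l$ at $x$. Then some point between $x^l$ and $x$ has $\xi=K\delta_l$. By convexity, (9) is at most $\rho+q^l(z)$ at that point. By Lemma 4.1(ii), $V\le z[KD,D]$ there, which contradicts (6b). Thus, $\xi<K\delta_l$.

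If we had $V_j(x)\le z_j/K'$, then $V(x)\le z[KD,1/K']$, which contradicts (6a). Hence, $y_N>T^{\eta_N(r_l)}/(2mK')$, and Lemma 4.1(iii) gives the inequalities of Definition 1.2. The number $\kappa$ accounts for the scaling of $g^+$ and $g^-$.

Finally, $e^l_i$ and $r_l-e^l_i$ are nondecreasing in $l$. By the persistence of flatness, $t_l\le t_{l+1}$. Equality is excluded, since the conclusions for $l$ and $l+1$ are incompatible. □

## 6. Weak Separation

For exterior methods, we use the problem reciprocal to (3): $y_N$ is maximized, and a small value of $\xi$ is imposed as a constraint. The violation of this constraint takes over the role of the gap.

**Theorem 6.1.** Let $m\ge9$ and $\Lambda>1$. For every weak family on $\mathbb R^m$, there is a program (1) whose trajectory has $L\ge2^{m/2-4}$ alternations of ratio $\Lambda$.

*Proof. Step 1: normalization.* For $(\omega,s,k)\in\mathbb Z\times\mathbb Z^{m-1}\times\mathbb Z$, let $t(\omega,s,k)$ be the infimum of the $t$ such that
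$$p_t(2^s,-2^k)\le2^\omega.\tag{10}$$
By (W1), for fixed $(\omega,s)$, such $t$ exist when $k$ is sufficiently negative, and $t(\omega,s,k)\to0$ as $k\to-\infty$. By (W2), the infimum is positive. By continuity, (10) holds there with equality.

At this value of $t$, define for $z=(z_0,z')>0$
$$F(z)=2^{-k}\sup\{\varepsilon\ge0:\ p_t(2^sz',-\varepsilon)\le2^\omega z_0\}.$$
This function is concave and nondecreasing. From the convexity of $p_t$ and from $p_t\le0$ on $\mathbb R^m_+$, we obtain
$$F(\mathbf 1)=1,\qquad0\le F(z)\le\max\{1,\|z\|_\infty\}.$$
The functions with these properties form a compact set for pointwise convergence.

For each of them, there are $j\in\{0,\dots,m-1\}$, $z>0$, $K\ge8$, and $f>0$, such that
$$f<F(z),\qquad F(z[KD,D])<Kf/2.\tag{11}$$
Indeed, if $F$ is constant, take $K=8$ and $f=1/2$. Otherwise, apply Lemma 5.1 to $-F$. It gives $8\rho\le F(z)$ and
$$F(z[KD,D])<F(z)+(K-1)\rho<KF(z)/4,$$
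so that $f=F(z)/2$ is suitable. Conditions (11) are open. Hence, finitely many tuples $(j,z,K,f)$ suffice, and we use them as colors.

*Step 2: coloring.* Let (3) have $m-1$ constraints, and let $R$ denote its feasible set. Let $P$ consist of the points $(\eta_N(r_l),(e^l)^\pi,r_l)$, for all $l$ and $\pi$. Take a cube large enough for Gallai's theorem, with $T=2^\lambda$ so large that Lemma 4.1 applies with the constant $\max\{K,6m\}$ of every color. Place the cube so that $2^\omega z_0>\beta$ on it, for every color. Then translate it by $-\mu$ in the last coordinate, where the integer $\mu$ tends to $+\infty$.

For each large $\mu$, the translated cube contains a set
$$(a_0,a,a_m-\mu)+\lambda P$$
of one color. There are only finitely many possibilities for $a_0,a,a_m,\lambda$, and the color $(j,z,K,f)$. By passing to a subsequence, we may assume that they do not depend on $\mu$.

If $j\ge1$, choose $\pi$ so that the bound comes in position $j$; otherwise, take any $\pi$. Set $\xi_0=T^{-2^N}$ and $\gamma(x)=6m\,2^{a_0}z_0\,y_N$. Our program is
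$$\min\,[-\gamma(x)],\quad\text{s.t. }\ 2m\,2^{a_i}z_i\,g_{\pi(i)}(x)\ge0\ \ (i<m),\qquad 2^{a_m-\mu}f\,(\xi_0-\xi)\ge0.\tag{12}$$
It is bounded and strictly feasible. Denote its constraint vector by $v(x)$.

*Step 3: location of the minimum points.* Fix $l$. Let $(\omega_l,s^l,k_l)$ be the point of the above set which corresponds to $l$ and $\pi$, and let $t_l$ and $F$ be its time and its function. Note that $t_l\to0$ as $\mu\to\infty$. Set $U=2^{\omega_l}z_0>\beta$.

At $x^l$, we have $\gamma\ge3U$ and $v\ge(2^{s^l}z',-2^{k_l}f)$. By the first part of (11), $p_{t_l}(v(x^l))\le U$. Therefore, the closed convex set
$$\Omega_\mu=\{x:\ p_{t_l}(v(x))\le\gamma(x)-2U\}$$
contains $x^l$ and every minimum point of $\mathcal L_{t_l}$.

Let $x$ be the limit of a subsequence of points $x_\mu\in\Omega_\mu$. The vectors $v(x_\mu)$ converge, and $p_{t_l}(v(x_\mu))$ is bounded above. By (W2) and monotonicity, no coordinate of the limit vector is negative. Thus, $x\in R$. For the same reasons, $\gamma(x)-2U\ge-\beta>-U$, so that
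$$y_N>T^{\eta_N(r_l)}/(6m).$$

We claim that $\xi<K\delta_l$ at $x$. If not, by replacing $x_\mu$ with a fixed convex combination of $x_\mu$ and $x^l$, we may assume that $\xi=K\delta_l$ at $x$. Lemma 4.1(ii) and the choice of $D$ and $\pi$ give, for large $\mu$,
$$\big(2^{-\omega_l}\gamma(x_\mu),\ (2^{-s^l_i}v_i(x_\mu))_{i<m}\big)\le z[KD,D].$$
Since $p_{t_l}(v(x_\mu))\le\gamma(x_\mu)$, the definition of $F$ and the second part of (11) yield
$$-v_m(x_\mu)<2^{k_l}Kf/2.$$
This means that $\xi-\xi_0<K\delta_l/2$ at $x_\mu$. In the limit, this is impossible, because $\xi_0\le\delta_l$ and $K\ge8$. The claim follows.

Thus, Lemma 4.1(iii) applies to every such limit $x$. The sets $\Omega_\mu$ are convex and contain $x^l$, and all their limit points lie in the bounded set $R$. Hence, they are uniformly bounded for large $\mu$, and $\mathcal L_{t_l}$ attains its minimum. The inequalities of Lemma 4.1(iii) are strict. So, for large $\mu$, the whole of $\Omega_\mu$ satisfies $g^+>\Lambda|g^-|$ if $l$ is odd, and $g^->\Lambda|g^+|$ if $l$ is even. Fix one $\mu$ which serves all $l$.

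It remains to order the times. From $l$ to $l+1$, the coordinate $k$ grows by $8\lambda$, while $\omega$ and the $s_i$ grow by at most $8\lambda$. Suppose that (10) holds for $l+1$ at some $t$, and divide the argument of $p_t$ by $T^8$. Convexity, $p_t(0)\le0$, and monotonicity show that (10) holds for $l$ at the same $t$. Hence, $t_l\le t_{l+1}$, and equality is excluded as in Theorem 5.1. □

**Corollary 6.1.** Let $m\ge9$, and let a weak or strong family on $\mathbb R^m$ be given. On some program (1), the trajectory passes from one side of a hyperplane to the other at least $2^{m/2-4}-1$ times. The program can be chosen so that the trajectory, if it is a curve, has total curvature at least $3(2^{m/2-4}-2)$.

*Proof.* Combine Theorems 5.1 and 6.1 with Lemma 1.1. □

## 7. Concluding Remarks

The parallel between weak and strong separation drawn in Ref. 1 extends to complexity. On both sides, every family in Definition 1.1 has exponentially complicated trajectories. A method which traces such a trajectory by straight steps, in the sense of Lemma 1.1(i), cannot be strongly polynomial. The phenomenon found in Ref. 4 is therefore not specific to the logarithm or to self-concordance. For a single barrier, Theorem 3.1 identifies its source in the shadows of the polytope.

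The results have three limitations.

First, the functions are fixed before the constraints are written down. Barriers which depend on the matrix, and multipliers updated from the iterates, are not covered. Ref. 6 does allow self-concordant barriers which depend on the polytope, so neither result contains the other. The example at the end of Section 3 shows that some restriction of this kind is necessary.

Second, the coefficients of (3) have exponentially many digits, as in Refs. 4 and 6. Nothing is implied against bounds which are polynomial in the length of the input.

Third, the compactness arguments of Sections 5 and 6 give no explicit value of $T$.

A question left open here concerns functions $p_t$ which are convex on the whole image space and may depend on $A$, but not on $b$ or $c$. The present proofs rescale the rows of $A$, and do not decide whether such functions can have simple trajectories for all $b$ and $c$.
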